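\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{\LARGE\bf Arbitrarily Short Preview Gives Constant Regret for Linear Multi-Agent Systems with Unstable Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers continuous-time online optimization for linear multi-agent systems with convex Lipschitz costs and coupled inequality constraints. Constant regret is known to be attainable by cancelling the plant, but this requires relative degree one, and an unstable zero can make the state diverge. We ask how much advance knowledge of the data is needed for constant regret with bounded states and inputs, and show that any positive amount suffices. For controllable agents that have no zero at the origin and start at rest inside their output sets, a known horizon $T$, and any preview length $h>0$, a distributed controller achieves $\mathcal{O}(1)$ regret and $\mathcal{O}(\log^2T)$ fit. Its states and inputs are bounded independently of $T$ and $h$. We also determine the value of a short preview. For a single-input single-output agent of relative degree $r$, with $m\ge1$ zeros in the open right half-plane, none on the imaginary axis, and no coupled constraint, the minimax regret has order $\min\{\sqrt T,h^{-(m+r)}\}$ for $h\le1$.
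\end{abstract}

\section{INTRODUCTION}

Online convex optimization (OCO) models decisions whose costs and constraints change in an unknown way \cite{zink}. A strategy is judged by its regret, the excess cost over the best fixed decision, and by its fit, the accumulated constraint violation. In discrete time the optimal regret has order $\sqrt T$. With adversarial constraints it can be attained together with $\mathcal{O}(\sqrt T\log T)$ violation \cite{sinha}, and networks with coupled constraints are treated in \cite{yi}. In continuous time the regret can be bounded by a constant \cite{pater,kwon}, a fact that has been traced to passivity \cite{cheung}.

When decisions are outputs of physical systems, the dynamics must also be respected. Online control with general convex costs has regret of order $\sqrt T$ up to logarithms, in discrete time \cite{agarwal} and in continuous time \cite{lidong}. The work closest to ours is that of Yu, Li, Li and Xie \cite{yu}. They obtain constant regret and $\mathcal{O}(\sqrt T)$ fit for heterogeneous linear agents with $\mathrm{rank}(C_iB_i)=p_i$. Their feedback turns each output into an integrator and makes the zero dynamics unobservable. No bound on the state is claimed, and with an unstable zero the state can grow exponentially (Section~\ref{ex}).

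The classical remedy for an unstable zero is preview. In tracking problems, the error caused by the zero \cite{qiu} decays exponentially with the preview length, but in general no finite preview removes it \cite{zou,middleton}. Online control with predictions behaves similarly: the regret bounds in \cite{lichen,lin}, which are relative to the best trajectory, are a path length or the horizon multiplied by an exponentially decaying factor. One might therefore expect that constant regret needs a preview of order $\log T$. We show that against the fixed comparator of \cite{yu} this expectation is wrong.

The contributions are the following. All of them concern convex Lipschitz data and agents that start at rest.
\begin{itemize}
\item For all controllable agents without a zero at the origin, and every preview $h>0$, we give a distributed controller with constant regret and $\mathcal{O}(\log^2T)$ fit over a known horizon. The outputs stay in their prescribed sets, and the states and inputs stay bounded. Relative degree, unstable zeros and other imaginary-axis zeros are unrestricted. A zero at the origin makes sublinear regret impossible.
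\item For a single-input single-output (SISO) agent without imaginary-axis zeros or coupled constraints, we find the minimax regret up to constants. With $m\ge1$ unstable zeros and relative degree $r$, it is $\min\{\sqrt T,h^{-(m+r)}\}$ for $h\le1$. With $m=0$, it is $h^{1-r}$ for long horizons. To our knowledge, neither the collapse of the regret at $h>0$ nor these rates have been reported.
\end{itemize}

Several ingredients are borrowed. We parametrize trajectories by a flat output \cite{fliess}, and we pair a filter with its adjoint as in zero-phase tracking \cite{tomizuka}. The learner combines chaining \cite{chaining} with fixed share \cite{herbster}. The multipliers use the exponential potential of \cite{sinha}, normalized by a running maximum as in drawdown control \cite{grossman}, and sign-based average tracking \cite{chen,yu}. The main new step is to filter slowly varying \emph{probability distributions} rather than decisions. The filter must change sign when there is a positive real zero, yet the filtered distribution remains nonnegative. Convexity and the output constraints then survive the filtering.

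Section~\ref{pre} fixes notation, and Section~\ref{pro} states the problem. The controllers and the lower bound are in Section~\ref{mai}. Section~\ref{ex} gives examples, and Section~\ref{con} concludes.

\section{PRELIMINARIES}\label{pre}

\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, the $\ell_1$ or $L^1$ norm is $\|\cdot\|_1$, and $[\cdot]_+$ is the componentwise positive part. Convolution in time is $*$, and $\partial$ is the time derivative. For a vector $\pi$ indexed by a finite set $\Xi$ and a function $\phi$ on $\Xi$, let $\langle\pi,\phi\rangle=\sum_{\xi}\pi(\xi)\phi(\xi)$. A rational matrix is stable if it has no pole with $\mathrm{Re}\,s\ge0$.

We write $a\lesssim b$ or $a=\mathcal{O}(b)$ for a bound up to a constant factor, and $a\asymp b$ if $a\lesssim b\lesssim a$. These factors, and the small constants $\varepsilon_0,\gamma_0,\theta_0$ below, may depend on the plants, the output sets, $N$, $q$, $L$, $K_f$ and $K_g$. Unless $h$ is said to be fixed, they depend on neither $T$ nor $h$.

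\subsection{Graph Theory}
The agents are the nodes of an undirected graph $\mathcal{G}$ with edge set $\mathcal{E}$. We set $a_{ij}=1$ if $\{i,j\}\in\mathcal{E}$ and $a_{ij}=0$ otherwise. Neighbors communicate continuously.

\section{PROBLEM FORMULATION}\label{pro}

Agent $i\in\{1,\dots,N\}$ has dynamics
\begin{equation}\label{sys}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,
\end{equation}
with $x_i\in\R^{n_i}$ and $y_i\in\R^{p_i}$. It has an output set $\Y_i$, a private cost $f_i(t,\cdot):\Y_i\to\R$, and a private constraint function $g_i(t,\cdot):\Y_i\to\R^q$. The horizon $T\ge2$ is known, and $f_i,g_i$ are set to zero for $t\notin[0,T]$. Let $y^*$ minimize $\int_0^T\sum_if_i(t,y_i)\,dt$ over
\[
\Y^\dagger=\Big\{y\in\textstyle\prod_i\Y_i:\ \sum_ig_i(t,y_i)\le\boldsymbol0\ \text{ for all }t\in[0,T]\Big\}.
\]
As in \cite{yu}, the regret and the fit are
\[
\mathcal{R}^T=\int_0^T\sum_i\big(f_i(t,y_i(t))-f_i(t,y_i^*)\big)\,dt,\qquad
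\mathcal{F}^T=\Big\|\Big[\int_0^T\sum_ig_i(t,y_i(t))\,dt\Big]_+\Big\|.
\]

\begin{assumption}\label{a1}
$\mathcal{G}$ is connected.
\end{assumption}

\begin{assumption}\label{a2}
Each $\Y_i$ is convex and compact. The function $f_i$ and the components of $g_i$ are measurable in $t$, and convex and $L$-Lipschitz in $y_i$. Moreover, $|f_i|\le K_f$, $\|g_i\|\le K_g$, and $\Y^\dagger\ne\emptyset$.
\end{assumption}

\begin{assumption}\label{a3}
Each agent starts at an equilibrium whose output is interior to $\Y_i$. After a translation, $x_i(0)=\boldsymbol0$ and $\Y_i$ contains a ball of radius $r_0>0$ about the origin.
\end{assumption}

\begin{assumption}\label{a4}
$(A_i,B_i)$ is controllable and has no zero at the origin, that is,
$\mathrm{rank}\begin{bmatrix}A_i&B_i\\C_i&0\end{bmatrix}=n_i+p_i$.
\end{assumption}

\begin{definition}
A controller has \emph{preview} $h$ if its inputs before time $t$ are determined by the costs and constraints before time $t+h$. It is \emph{$U$-admissible} if $y_i(t)\in\Y_i$ and $\|x_i(t)\|+\|u_i(t)\|\le U$ on $[0,T]$ for all $i$ and all data satisfying Assumption~\ref{a2}.
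\end{definition}

A longer preview can always be ignored, so we take $h\le1$. Choose $F_i$ with $A_i+B_iF_i$ Hurwitz, and let $P_i(s)=C_i(sI-A_i-B_iF_i)^{-1}B_i$. This is the transfer matrix from $u_i-F_ix_i$ to $y_i$.

\begin{lemma}\label{flat}
Under Assumptions \ref{a3} and \ref{a4}, there are an integer $r\ge1$ and a real polynomial $d$ of some degree $m$, with $d(0)=1$ and all roots in $\mathrm{Re}\,s\ge0$, such that the following holds for every agent.
\begin{enumerate}
\item[(a)] Let $v$ vanish for $t\le0$ and have bounded derivatives of orders $0,\dots,m+r$. Then an input that is causal in $v$ produces $y_i=d(\partial)v$ with
$\|x_i\|+\|u_i\|\lesssim\max_{j\le m+r}\sup_t\|v^{(j)}(t)\|$.
\item[(b)] For a single SISO agent, one can take $r$ to be the relative degree and $d(s)=\prod_j(1-s/z_j)$, where $z_j$ are the zeros in $\mathrm{Re}\,s\ge0$, with multiplicity. Every trajectory with $\|x\|+|u|\le U$ then has the form $y=d(\partial)v$, where $v$ is causal in $u$, vanishes for $t\le0$, and satisfies $|v^{(j)}|\lesssim U$ for $j\le m+r$.
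\end{enumerate}
\end{lemma}

\begin{proof}
By Assumption~\ref{a4}, $P_i(0)$ has full row rank. Inverting a square submatrix gives a rational right inverse $P_i^+$ with no pole at $0$. Choose $d$ so that every $dP_i^+$ is stable, and $r$ so that every $P_i^+/s^r$ is proper. Then $V_i=dP_i^+/(s+1)^{m+r}$ is stable and proper. The input
\begin{equation}\label{input}
u_i=F_ix_i+V_i(\partial)(\partial+1)^{m+r}v
\end{equation}
proves (a).

State feedback changes neither the zeros nor the relative degree. In case (b), therefore, $V^{-1}$ is also stable and proper, and we take $v=(\partial+1)^{-(m+r)}V^{-1}(\partial)(u-Fx)$.
\end{proof}

From now on, $d$, $m$ and $r$ are as in Lemma~\ref{flat}. They are common to all agents and are fixed at the design stage.

\begin{remark}
The rank condition in Assumption~\ref{a4} is necessary for sublinear regret. If it fails, then $b^\top P_i(0)=0$ for some unit vector $b$, so $b^\top P_i(s)/s$ is stable. Every $U$-admissible trajectory then has $|\int_0^Tb^\top y_i\,dt|\lesssim U$. A constant cost proportional to $b^\top y_i$ forces linear regret, whatever the preview.
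\end{remark}

\section{MAIN RESULTS}\label{mai}

\subsection{Slowly Varying Distributions}

Call a positive, locally Lipschitz function $a$ \emph{$\varepsilon$-slow} if $|\dot a|\le\varepsilon a$. Such functions stay positive under kernels of either sign.

\begin{lemma}\label{pos}
Let $a$ be $\varepsilon$-slow on $(-\infty,T]$. Let $k$ be supported in $[0,l]$, with $\int k=1$ and $\varepsilon l\le1$. Then $|k*a-a|\le2\varepsilon l\|k\|_1a$.
\end{lemma}

\begin{proof}
For $0\le\tau\le l$, we have $|a(t-\tau)-a(t)|\le(e^{\varepsilon l}-1)a(t)\le2\varepsilon l\,a(t)$. Integrate against $|k(\tau)|$.
\end{proof}

The next lemma gives a slow learner with constant regret. It does not assume convex losses, because our filtered losses will not be convex.

\begin{lemma}\label{learn}
Let $\Y\subset\R^p$ be one of the output sets, and let $0<\varepsilon\le1$. There are a finite set $\Xi\subset\Y$ and a causal rule that maps $1$-Lipschitz losses $\ell(\tau,\cdot)$, measurable in $\tau$, to probability vectors $\pi(\tau)$ on $\Xi$, such that:
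\begin{enumerate}
\item[(a)] $\sum_\xi\pi(0,\xi)\xi=\boldsymbol0$, and each $\pi(\cdot,\xi)$ is $\varepsilon$-slow;
\item[(b)] for all $y\in\Y$ and $\tau_0\in[0,T]$,
\[
\int_{\tau_0}^T\big(\langle\pi,\ell\rangle-\ell(\tau,y)\big)\,d\tau\lesssim
\begin{cases}1/\varepsilon,&\tau_0=0,\\(\log T)/\varepsilon,&\tau_0>0.\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=\mathrm{diam}\,\Y$, $J=\lceil\log_2T\rceil$ and $\mathcal{N}_0=\{\boldsymbol0\}$. For $j=1,\dots,J$, extend $\mathcal{N}_{j-1}$ to a maximal $D2^{-j}$-separated set $\mathcal{N}_j\subset\Y$. Form a tree with levels $\mathcal{N}_j$, in which the parent of a point of $\mathcal{N}_j$ is a nearest point of $\mathcal{N}_{j-1}$. A child is within $2D2^{-j}$ of its parent. Comparing volumes shows that an internal node has between $1$ and $5^p$ children. The leaves below a node of level $j-1$ form a set of diameter at most $\Delta_j=8D2^{-j}$.

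A node $b$ of level $j-1$ with $n$ children keeps weights $\omega_a$ on its children $a$, initially $1/n$. Define the loss of a leaf by $\ell$, and the loss of $b$ recursively by $\ell_b=\sum_a\omega_a\ell_a$. Then $|\ell_b-\ell_a|\le\Delta_j$. With $\beta_j=\varepsilon2^{-j/2}/16$, the weights evolve by
\begin{equation}\label{weights}
\dot\omega_a=\beta_j\Big(\omega_a\frac{\ell_b-\ell_a}{\Delta_j}+\frac1T\Big(\frac1n-\omega_a\Big)\Big).
\end{equation}
Their sum remains $1$. The right side is nonnegative when $0\le\omega_a\le1/(n(T+1))$, so $\omega_a\ge1/(n(T+1))$ at all times. Hence $|\dot\omega_a|\le3\beta_j\omega_a$. Let $\pi^0(\xi)$ be the product of the weights on the path to the leaf $\xi$. Since $3\sum_j\beta_j\le\varepsilon/2$, this product is $\varepsilon/2$-slow.

By (\ref{weights}), $\partial\log\omega_a\ge\beta_j\big((\ell_b-\ell_a)/\Delta_j-1/T\big)$. Therefore
\[
\int_{\tau_0}^T(\ell_b-\ell_a)\,d\tau\le\Delta_j\Big(\frac1{\beta_j}\log\frac1{\omega_a(\tau_0)}+1\Big).
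\]
Sum this along the path to a leaf within $D/T$ of $y$. The left sides telescope, and replacing the leaf by $y$ costs at most $D$. We have $\sum_j\Delta_j/\beta_j\lesssim1/\varepsilon$. The logarithm is at most $p\log5$ when $\tau_0=0$, and at most $\log(5^p(T+1))$ always. This proves (b) for $\pi^0$.

It remains to center the initial mean $w_0$ of $\pi^0$. Let $\alpha=r_0/D$, so that $-\alpha w_0\in\Y$. Let $\pi$ give mass $\vartheta(\tau)=1/(1+\alpha e^{\varepsilon\tau/2})$ to the point $-\alpha w_0$, and distribute the rest according to $\pi^0$. The initial mean is now zero. Both $\vartheta$ and $1-\vartheta$ are $\varepsilon/2$-slow, which gives (a). The additional loss is at most $D\int_0^\infty\vartheta\,d\tau\lesssim1/\varepsilon$.
\end{proof}

\subsection{Distributed Control with Preview}

Fix a smooth function $\chi\ge0$ with compact support in $(0,1)$ and $\int\chi=1$. For $0<h\le1$, set
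\[
\chi_h(t)=\chi(t/h)/h,\qquad k_h=d(\partial)\chi_h,\qquad\kappa=\|k_h\|_1.
\]
Then $\int k_h=1$ and $1\le\kappa\lesssim h^{-m}$. For a function $\phi(t,\xi)$ that vanishes for $t\notin[0,T]$, define
\[
\bar\phi(\tau,\xi)=\int k_h(t-\tau)\phi(t,\xi)\,dt.
\]
With preview $h$, agent $i$ knows $\bar f_i(\tau,\cdot)$ and $\bar g_i(\tau,\cdot)$ at time $\tau$. For bounded $a$, Fubini's theorem gives
\begin{equation}\label{adj}
\int_0^T(k_h*a)(t)\,\phi(t,\xi)\,dt=\int_{-h}^Ta(\tau)\,\bar\phi(\tau,\xi)\,d\tau.
\end{equation}

The parameters of the controller are
\[
\varepsilon=\varepsilon_0h^{m+r-1},\qquad\Theta=\frac\kappa\varepsilon\lesssim h^{-(2m+r-1)},\qquad\gamma=\frac{\gamma_0}{\Theta\log T},\qquad K_\mu=N^2\kappa K_g.
\]
Agent $i$ keeps a distribution $\pi_i$ and a vector $Q_i\in\R^q$ with $Q_i(0)=\boldsymbol0$. Only $Q_i$ is sent to its neighbors. It evolves by
\begin{equation}\label{Q}
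\dot Q_i=NG_i-K_\mu\sum_ja_{ij}\,\sgn(Q_i-Q_j),\qquad G_i=\langle\pi_i,\bar g_i\rangle,
\end{equation}
in the sense of Filippov, with $\sgn$ applied componentwise.

These vectors agree at all times. Indeed, consider one component and let $Q$ be the average of the $Q_i$. Then
\[
\partial\,\tfrac12\sum_i(Q_i-Q)^2=N\sum_i(Q_i-Q)G_i-K_\mu\sum_{\{i,j\}\in\mathcal{E}}|Q_i-Q_j|\le0,
\]
because $|G_i|\le\kappa K_g$ and, by connectivity, each $|Q_i-Q|$ is at most the sum over edges. Thus $Q_i=Q$ and $\dot Q=\sum_iG_i$. Conversely, this motion solves (\ref{Q}), since the differences $NG_i-\dot Q$ can be balanced by flows of size at most $K_\mu$ on a spanning tree.

Writing $Q^j$ for the $j$th component of $Q$, each agent computes
\begin{equation}\label{mu}
E=\frac1q\sum_{j=1}^qe^{\gamma Q^j},\qquad Z(\tau)=\max_{0\le\tau'\le\tau}\sqrt{E(\tau')},\qquad\mu^j=\frac{\gamma e^{\gamma Q^j}}{qZ},\qquad\Lambda=1+\gamma Z.
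\end{equation}
Its local Lagrangian is
\[
\mathcal{H}_i(\tau,\xi)=\bar f_i(\tau,\xi)+\mu(\tau)^\top\bar g_i(\tau,\xi).
\]
Since $\|\mu\|_1\le\gamma Z$, the function $\mathcal{H}_i/(\kappa L\Lambda)$ is $1$-Lipschitz. The distribution $\pi_i$ is generated by Lemma~\ref{learn} from this loss. The resulting equations are locally Lipschitz in the past of the weights and of $Q$, and they have bounded right sides, so they have a unique solution on $[0,T]$.

Extend $\pi_i$ and $\mu$ to negative times by their initial values. Finally, the agent applies the input (\ref{input}) with
\begin{equation}\label{v}
v=\chi_h*w_i,\qquad w_i=\sum_\xi\pi_i(\cdot,\xi)\,\xi.
\end{equation}

\begin{lemma}\label{energy}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $\varepsilon_0,\gamma_0$ be sufficiently small. Then the controller (\ref{Q})--(\ref{v}) has preview $h$ and is $U_0$-admissible, with $U_0$ independent of $T$ and $h$. Moreover,
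\begin{equation}\label{key}
\mathcal{R}^T+\tfrac12Z(T)\lesssim\Theta,\qquad\int_0^T\sum_ig_i(t,y_i(t))\,dt\le Q(T)+\mathcal{O}(\Theta)\boldsymbol1_q.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Admissibility.} The signal $v$ is causal in $w_i$ and vanishes for $t\le0$. We have $\|w_i\|\lesssim1$ and $\|\dot w_i\|\lesssim\varepsilon$. For $1\le j\le m+r$,
\[
\|v^{(j)}\|=\|\chi_h^{(j-1)}*\dot w_i\|\lesssim\varepsilon h^{1-j}\le\varepsilon_0.
\]
Lemma~\ref{flat} therefore bounds the state and the input, and gives
\[
y_i=\sum_\xi\rho_i(\cdot,\xi)\,\xi,\qquad\rho_i=k_h*\pi_i.
\]
Since $\varepsilon h\kappa\lesssim\varepsilon_0h^r$, Lemma~\ref{pos} gives $\rho_i\ge0$. Its entries sum to $1$, so $y_i\in\Y_i$.

\emph{Cost and constraints of the agents.} Apply Jensen's inequality to $\rho_i$, and then (\ref{adj}). The interval $[-h,0]$ contributes $\mathcal{O}(\kappa h)=\mathcal{O}(\Theta)$, so
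\begin{equation}\label{jensen}
\int_0^Tf_i(t,y_i(t))\,dt\le\int_0^T\langle\pi_i,\bar f_i\rangle\,d\tau+\mathcal{O}(\Theta).
\end{equation}
The same holds for each component of $g_i$. Summing over $i$ gives the second part of (\ref{key}).

\emph{The comparator.} By (\ref{mu}), $|\dot\mu^j|/\mu^j\le\frac32\gamma N\kappa K_g\le\varepsilon$ for small $\gamma_0$. Lemma~\ref{pos} then gives $k_h*\mu\ge\boldsymbol0$. Apply (\ref{adj}) with $a=1$ and with $a=\mu^j$, and use $y^*\in\Y^\dagger$:
\begin{align}
\int_0^T\sum_i\mathcal{H}_i(\tau,y_i^*)\,d\tau
&=\int_0^T\sum_i\Big(f_i(t,y_i^*)+(k_h*\mu)^\top g_i(t,y_i^*)\Big)\,dt+\mathcal{O}(\Theta)\notag\\
&\le\int_0^T\sum_if_i(t,y_i^*)\,dt+\mathcal{O}(\Theta).\label{comp}
\end{align}

\emph{The multipliers.} We have $\mu^\top\dot Q=\dot E/Z$. Also, $E=Z^2$ almost everywhere on the set where $\dot Z\ne0$. Integration by parts gives
\begin{equation}\label{dual}
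\int_0^T\mu^\top\dot Q\,d\tau=\frac{E(T)}{Z(T)}-1+\int_0^T\frac{E\dot Z}{Z^2}\,d\tau\ge Z(T)-2.
\end{equation}

\emph{The learners.} Put $e_i=\big(\langle\pi_i,\mathcal{H}_i\rangle-\mathcal{H}_i(\tau,y_i^*)\big)/(\kappa L\Lambda)$. Since $\Lambda$ is nondecreasing and $\Lambda(0)\le2$, Lemma~\ref{learn}(b) yields
\[
\int_0^T\Lambda e_i\,d\tau=\Lambda(0)\int_0^Te_i\,d\tau+\int_0^T\dot\Lambda(\tau_0)\int_{\tau_0}^Te_i\,d\tau\,d\tau_0\lesssim\frac{1+\gamma Z(T)\log T}{\varepsilon}.
\]
Multiply by $\kappa L$ and sum over $i$. For small $\gamma_0$,
\begin{equation}\label{primal}
\int_0^T\sum_i\big(\langle\pi_i,\mathcal{H}_i\rangle-\mathcal{H}_i(\tau,y_i^*)\big)\,d\tau\le\mathcal{O}(\Theta)+\tfrac12Z(T).
\end{equation}
Now $\sum_i\langle\pi_i,\mathcal{H}_i\rangle=\sum_i\langle\pi_i,\bar f_i\rangle+\mu^\top\dot Q$. By (\ref{jensen})--(\ref{dual}), the left side of (\ref{primal}) is at least $\mathcal{R}^T+Z(T)-\mathcal{O}(\Theta)$. This proves the first part of (\ref{key}).
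\end{proof}

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a4} hold. For every $T\ge2$ and $0<h\le1$, the $U_0$-admissible controller (\ref{Q})--(\ref{v}) satisfies
\[
\mathcal{R}^T\lesssim h^{-(2m+r-1)},\qquad\mathcal{F}^T\lesssim h^{-(2m+r-1)}\log^2(T/h).
\]
In particular, $\mathcal{R}^T=\mathcal{O}(1)$ and $\mathcal{F}^T=\mathcal{O}(\log^2T)$ for every fixed $h>0$.
\end{theorem}

\begin{proof}
The regret bound is contained in (\ref{key}). Since $\mathcal{R}^T\ge-2NK_fT$, the same inequality gives $Z(T)\lesssim T+\Theta$. By (\ref{mu}),
\[
Q^j(T)\le\gamma^{-1}\log\big(qZ(T)^2\big)\lesssim\Theta\log T\,\log(T+\Theta).
\]
The second part of (\ref{key}) now bounds the fit.
\end{proof}

\begin{remark}
Compared with \cite{yu}, Theorem~\ref{t1} replaces the condition on $C_iB_i$ by the necessary condition in Assumption~\ref{a4}. It also bounds the states and inputs, and lowers the fit from $\sqrt T$ to $\log^2T$. In return it needs a preview, Lipschitz data, an initial equilibrium and a known horizon. The controller is also larger, since agent $i$ stores $\mathcal{O}(T^{p_i})$ weights.
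\end{remark}

\subsection{Optimal Dependence on the Preview}

In this subsection there is no coupled constraint. The agents are then independent, and we drop the index $i$.

For $m\ge2$, the exponent $2m+r-1$ can be improved if $d$ has no imaginary root. In that case $1/d(-s)$ is stable. For $m\ge1$, its impulse response $\Gamma$ satisfies
\begin{equation}\label{green}
\int_0^\infty\Gamma\,dt=1,\qquad|\Gamma^{(j)}(t)|\lesssim e^{-\lambda t}\quad(t>0,\ 0\le j<m)
\end{equation}
for some $\lambda>0$. The improved controller follows the learner through a filter that does not shrink with $h$. It pays for the resulting lag with small, fast motions whose profit is known from the preview.

\begin{theorem}\label{t2}
Let Assumptions \ref{a2}--\ref{a4} hold with $N=1$ and $g\equiv\boldsymbol0$. Suppose that $m\ge1$ and that all roots of $d$ have positive real part. For every $T\ge2$ and $0<h\le1$, there is a $U_0$-admissible controller with preview $h$, where $U_0$ is independent of $T$ and $h$, such that
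\[
\mathcal{R}^T\lesssim\min\{\sqrt T,\ h^{-(m+r)}\}.
\]
\end{theorem}

\begin{proof}
\emph{Construction.} Let $\tilde f(\tau,\xi)=\int\chi_h(t-\tau)f(t,\xi)\,dt$. Then $\bar f=d(-\partial)\tilde f$, and both functions vanish for $\tau\le-h$. Hence
\begin{equation}\label{inv}
\tilde f=\Gamma*\bar f.
\end{equation}
Set $\theta=\theta_0h^{m+r}$ and $\varepsilon=\varepsilon_0\theta$. Generate $\pi$ by Lemma~\ref{learn} from the loss $\tilde f/L$, and extend it to negative times by $\pi(0)$. Put $\nu=0$ for $\tau<0$, and for $\tau\ge0$ let
\[
\nu(\tau,\xi)=-\pi(\tau,\xi)\sum_{\xi'}\pi(\tau,\xi')\,\sgn\big(\bar f(\tau,\xi)-\bar f(\tau,\xi')\big),
\]
with $\sgn\,0=0$. Define the spread of a function $\phi$ by
\[
S[\phi](\tau)=\sum_{\xi,\xi'}\pi(\tau,\xi)\pi(\tau,\xi')\,|\phi(\tau,\xi)-\phi(\tau,\xi')|.
\]
Then $|\nu|\le\pi$. By antisymmetry, $\sum_\xi\nu(\tau,\xi)=0$, and $\langle\nu,\bar f\rangle=-\frac12S[\bar f]$ for $\tau\ge0$. Apply the input (\ref{input}) with
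\[
v=\sum_\xi\big(\chi_h*\chi*\pi+\theta\,\chi_h*\nu\big)(\cdot,\xi)\,\xi.
\]

\emph{Admissibility.} The signal $v$ vanishes for $t\le0$ and uses preview $h$. Its derivatives up to order $m+r$ are $\mathcal{O}(1)$: differentiate $\chi$ in the first term, and use $\theta\|\chi_h^{(j)}\|_1\lesssim1$ in the second. With $k_1=d(\partial)\chi$, the output is the mean of
\[
\rho=\chi_h*k_1*\pi+\theta\,k_h*\nu.
\]
By Lemma~\ref{pos} and the slowness of $\pi$, we have $|\rho-\pi|\lesssim(\varepsilon+\theta\kappa)\pi$. For small $\theta_0$ and $\varepsilon_0$, therefore, $\rho$ is a probability vector and $y\in\Y$.

\emph{Regret.} Jensen's inequality and Fubini's theorem give
\[
\int_0^Tf(t,y(t))\,dt\le\int_0^T\langle k_1*\pi,\tilde f\rangle\,d\tau-\frac\theta2\int_0^TS[\bar f]\,d\tau+\mathcal{O}(1).
\]
The entries of $k_1*\pi-\pi$ sum to zero and are $\mathcal{O}(\varepsilon\pi)$ by Lemma~\ref{pos}. Subtracting $\langle\pi,\tilde f\rangle$ from $\tilde f$ shows that $\langle k_1*\pi-\pi,\tilde f\rangle\lesssim\varepsilon S[\tilde f]$. Also, $\int_0^T\tilde f(\tau,y^*)\,d\tau=\int_0^Tf(t,y^*)\,dt+\mathcal{O}(1)$. Lemma~\ref{learn}(b) thus yields
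\begin{equation}\label{trade}
\mathcal{R}^T\le\mathcal{O}(1/\varepsilon)+\mathcal{O}(\varepsilon)\int_0^TS[\tilde f]\,d\tau-\frac\theta2\int_0^TS[\bar f]\,d\tau.
\end{equation}

Each product $\pi(\cdot,\xi)\pi(\cdot,\xi')$ is $2\varepsilon$-slow. Hence (\ref{green}) and (\ref{inv}) give
\[
S[\tilde f](\tau)\lesssim\int_{-h}^\tau e^{-(\lambda-2\varepsilon)(\tau-\tau')}S[\bar f](\tau')\,d\tau'.
\]
We may assume $\varepsilon\le\lambda/4$. Integrating in $\tau$, and using $S[\bar f]\lesssim\kappa$ on $[-h,0]$, we obtain
\[
\int_0^TS[\tilde f]\,d\tau\lesssim\int_0^TS[\bar f]\,d\tau+h^{1-m}.
\]
Since $\varepsilon=\varepsilon_0\theta$, the last two terms of (\ref{trade}) sum to at most $\mathcal{O}(\varepsilon h^{1-m})=\mathcal{O}(1)$ when $\varepsilon_0$ is small. Therefore $\mathcal{R}^T\lesssim h^{-(m+r)}$.

Alternatively, take $\theta=0$ and $\varepsilon=\varepsilon_0/\sqrt T$. Admissibility and (\ref{trade}) still hold, and $S[\tilde f]\lesssim1$ gives $\mathcal{R}^T\lesssim\sqrt T$. Use whichever choice has the smaller bound.
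\end{proof}

The matching lower bound uses costs with random signs, shaped so that each sign is paired with a single value of the smooth signal $v$.

\begin{theorem}\label{t3}
Consider one SISO agent satisfying Assumptions \ref{a3} and \ref{a4}, with $g\equiv\boldsymbol0$. Suppose that it has relative degree $r$, no zero on the imaginary axis, and $m$ zeros in the open right half-plane. Fix $U>0$. There are $c,c'>0$, independent of $T\ge2$ and $h\in[0,1]$, such that every $U$-admissible controller with preview $h$ has a linear cost satisfying Assumption~\ref{a2} for which
\[
\mathcal{R}^T\ge\begin{cases}c\min\{\sqrt T,h^{-(m+r)}\}-c',&m\ge1,\\
c\,h^{1-r}-c',&m=0,\ h>0,\ T\ge h^{1-2r}.\end{cases}
\]
The same bounds hold for the expected regret of randomized controllers.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $U$. Write $y=d(\partial)v$ as in Lemma~\ref{flat}(b). Let $\zeta_1,\dots,\zeta_M$ be independent uniform signs, and recall that $\mathbb{E}|\sum_n\zeta_n|\ge\sqrt{M/3}$. We use costs $f(t,y)=b(t)y$, for which
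\begin{equation}\label{lin}
\mathcal{R}^T\ge\int_0^Tb\,y\,dt+r_0\Big|\int_0^Tb\,dt\Big|.
\end{equation}
It suffices to bound the expectation over the signs and over any randomness of the controller.

\emph{Case $m\ge1$.} For $M\le T-1$, let $b(t)=b_0\sum_{n=1}^M\zeta_n\Gamma(t-n)$, where $\Gamma=0$ for negative times. By (\ref{green}), a small constant $b_0>0$ makes this cost satisfy Assumption~\ref{a2}, and
\[
\int_0^Tb\,dt=b_0\sum_n\zeta_n+\mathcal{O}(1).
\]
As a distribution, $d(-\partial)\Gamma$ is the unit impulse. Integration by parts therefore gives
\[
\int_0^T\Gamma(t-n)\,y(t)\,dt=v(n)+\mathcal{O}\big(e^{-\lambda(T-n)}\big).
\]
The cost before time $n$ does not involve $\zeta_n$. Hence neither does the input before time $n-h$, nor the Taylor polynomial of $v$ of degree $m+r-1$ at $n-h$. At time $n$, this polynomial differs from $v$ by $\mathcal{O}(h^{m+r})$. Thus $|\mathbb{E}[\zeta_nv(n)]|\lesssim h^{m+r}$, and (\ref{lin}) gives
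\[
\mathbb{E}\mathcal{R}^T\ge r_0b_0\sqrt{M/3}-\mathcal{O}\big(Mh^{m+r}+1\big).
\]
Take $M=\lfloor\min\{T-1,c_0h^{-2(m+r)}\}\rfloor$. Then $Mh^{m+r}\le\sqrt{c_0M}$, and a small constant $c_0$ proves the claim.

\emph{Case $m=0$.} Now $y=v$. Let $b=b_0\zeta_n$ on $[nh,(n+1)h)$ for $n=1,\dots,M$, and $b=0$ elsewhere. The Taylor polynomial of $y$ of degree $r-1$ at $(n-1)h$ is independent of $\zeta_n$, and it approximates $y$ on the $n$th interval to within $\mathcal{O}(h^r)$. Therefore
\[
\mathbb{E}\mathcal{R}^T\ge r_0b_0h\sqrt{M/3}-\mathcal{O}(Mh^{r+1}).
\]
Take $M=\lfloor c_0h^{-2r}\rfloor$ with a small $c_0\le1/2$. The intervals then lie in $[0,T]$, and the claim follows.
\end{proof}

Let $\mathcal{R}^*(T,h)$ be the infimum, over $U$-admissible controllers with preview $h$, of the worst-case regret under Assumption~\ref{a2}. It is nonnegative, since the cost may be zero. Theorems \ref{t1}--\ref{t3} determine its order.

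\begin{corollary}\label{cor}
For an agent as in Theorem~\ref{t3} and every sufficiently large fixed $U$, uniformly in $T\ge2$ and $0<h\le1$,
\[
1+\mathcal{R}^*(T,h)\asymp\begin{cases}\min\{\sqrt T,\ h^{-(m+r)}\},&m\ge1,\\h^{1-r},&m=0,\ T\ge h^{1-2r}.\end{cases}
\]
\end{corollary}

\begin{remark}
For such an agent with $m\ge1$, Theorem~\ref{t3} at $h=0$ shows that bounded states and inputs rule out constant regret. A preview starts to help at the length $T^{-1/(2(m+r))}$, which tends to zero with the horizon. The contrast with tracking has a simple cause. A tracking controller must stay close to a prescribed path. Here the plant may take any detour, provided that the detour ends within the preview window, so that the learner knows its cost before choosing it.
\end{remark}

\section{EXAMPLES}\label{ex}

Let $\Y=[-1,1]$ and
\[
A=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}-1&1\end{bmatrix}.
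\]
The transfer function is $(s-1)/(s+1)^2$. Since $CB=1$, this agent meets the assumptions of \cite{yu}. For $f(t,y)=-y$ and $g\equiv0$, the controller of \cite{yu} with step size $\varepsilon$ produces $y(t)=\min\{\varepsilon t,1\}$. The first state component obeys $\dot x_1=x_1+y$ and hence grows like $e^t$.

For this agent, $d(s)=1-s$, $m=r=1$ and $k_h=\chi_h-\dot\chi_h$. By Corollary~\ref{cor}, the minimax regret with bounded state and input has order $\min\{\sqrt T,h^{-2}\}$. Each additional all-pass factor $(1-s)/(1+s)$ raises the exponent of $1/h$ by one.

The double integrator has $CB=0$ and is not covered by \cite{yu}. Here $m=0$ and $r=2$, so its minimax regret has order $1/h$ for $T\ge h^{-3}$.

Theorem~\ref{t1} applies to any connected network of such agents with coupled constraints. The network may also contain agents with repeated imaginary zeros, such as $(s^2+1)^2/(s+1)^5$.

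\section{CONCLUSION}\label{con}

For convex Lipschitz data and controllable agents that start at rest and have no zero at the origin, any positive preview gives constant regret and $\mathcal{O}(\log^2T)$ fit over a known horizon, with bounded states and inputs. For SISO agents without imaginary-axis zeros or coupled constraints, we also found the optimal dependence on the preview length. We have not determined this dependence for multivariable agents or in the presence of imaginary-axis zeros, and we do not claim that the fit bound is optimal.

\end{document}
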